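# A One-Vector Token With Proximal Steps Attains the Optimal Deterministic Rate for Smooth Strongly Convex Consensus Optimization on a Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Walk proximal gradient (WPG) minimizes the average of $n$ private functions by passing one vector around a cycle of agents. For smooth, strongly convex local functions with condition number $\kappa>1$, its original analysis gives $O(n\kappa^2\ln(1/\epsilon))$ iterations. We replace its gradient step by an extrapolated proximal step and keep its token and storage. The error then decays like $e^{-\gamma^*t}$, where $\sinh(n\gamma^*)/(n\sinh\gamma^*)=(\kappa+1)/(\kappa-1)$. In high dimension, no deterministic method that queries values, gradients, and proximal mappings in cyclic order has a better worst-case rate, whatever the size of its token. A deterministic adaptive order can improve the exponent by a factor of at most $\sqrt{\kappa/(\kappa-1)}$. We also give two variants that use only gradients. The first keeps the one-vector token and approaches the exponent $\gamma^*$ with a bounded number of gradients per iteration. With a single gradient per iteration, it is still faster per cycle than the optimal full-gradient method. The second, for $\kappa\ge48$, uses one gradient and two vectors per iteration and has the optimal deterministic leading constant as $n,\kappa\to\infty$.**

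***Index Terms*—Acceleration, consensus optimization, energy efficiency, Hamiltonian cycle, lower bounds, token algorithms.**

## I. Introduction

Consider $n\ge2$ agents, joined by a connected undirected network, that cooperate to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ F(x):=\frac1n\sum_{j=1}^nf_j(x).\tag{1}$$

Only agent $j$ can evaluate $f_j$. Throughout, each $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\kappa:=L/\mu>1$. The solution is denoted by $x^*$.

### A. Motivation and Background

A battery-powered agent pays for every gradient it computes and every vector it sends. The WPG method of Mao, Gu, and Yin [1] spends one of each per iteration. The agents are activated cyclically, and the active agent $j$ updates its local vector $z_j$ and the token $x$ by

$$z_j^+=x-\alpha\nabla f_j(x),\qquad x^+=x+\tfrac1n(z_j^+-z_j).\tag{2}$$

Theorem 1 and Corollary 1 of [1] give a bound on the squared error that shrinks by the factor $(1+1/(\kappa^2+2\kappa))^{-1}$ per cycle. Sharper analyses of the same recursion give $O(n\kappa\ln(1/\epsilon))$ iterations [2], [3].

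A token can also collect full gradients for an accelerated method. This costs $O(n\sqrt\kappa\ln(1/\epsilon))$, the optimal order for deterministic methods [4]. The order of the complexity is therefore known. We ask for the optimal rate itself, which fixes the constant in the energy consumption, and whether a token as small as that of WPG can attain it.

### B. Contributions

Let $\gamma^*=\gamma^*(\kappa)$ be the positive solution of

$$\frac{\sinh n\gamma^*}{n\sinh\gamma^*}=\frac{\kappa+1}{\kappa-1}.\tag{3}$$

Our algorithms activate the agents cyclically and require knowledge of $n$, $\mu$, and $L$.

1. With one proximal step per iteration, a one-vector token, and one stored vector per agent, we obtain $\|x^t-x^*\|=O(e^{-\gamma^*t})$ (Theorem 1). Here $1/\gamma^*\le\sqrt{(n^2-1)\kappa/12}$.
2. With gradients only and a one-vector token, the exponent can be brought arbitrarily close to $\gamma^*$ by using several gradients per iteration (Theorem 2).
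3. With one gradient and one vector per iteration, exactly as in WPG, the error decays by a factor smaller than $1-1/\sqrt\kappa$ per cycle (Corollary 1).
4. With one gradient and two vectors per iteration and $\kappa\ge48$, we obtain the exponent $\sqrt{12/\kappa}/(n+15)$ (Theorem 3).
5. In high dimension, no deterministic method using values, gradients, and proximal mappings has a worst-case exponent above $\gamma^*$ in cyclic order, or above $\sqrt{12/((n^2-1)(\kappa-1))}$ in any adaptive order (Theorem 4).

For large $n$ and $\kappa$, item 1 needs about $6.9$ times fewer transmissions than the optimal full-gradient method run on the cycle. Item 4 needs about $3.46$ times fewer gradients.

### C. Organization

Sections II and III cover earlier work and notation. The algorithms are derived in Section IV and analyzed in Section V. Section VI proves the lower bounds and compares energy costs. Sections VII and VIII discuss limitations and conclude.

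## II. Related Work

*Deterministic incremental* methods activate the agents in a fixed order. As noted in [3], recursion (2) is the cyclic form of Finito/MISO [5], [6] and coincides with DIAG [2]. The guarantees in [2] and [3] are linear in $\kappa$, as is the recent guarantee for incremental aggregated gradients in [7]. An incremental ADMM on a Hamiltonian cycle is studied in [8].

*Full-gradient* methods use only $\nabla F$. The triple momentum method reduces the distance to $x^*$ at the rate $1-1/\sqrt\kappa$ per evaluation of $\nabla F$ [9]. This is optimal for that oracle [10].

*Splitting* methods use proximal mappings. For $n=2$, the contraction estimate of Giselsson and Boyd [11] gives the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per proximal step of the Peaceman–Rachford method. This is the case $n=2$ of (3), and we do not claim it as new. Malitsky and Tam [12] give a convergent splitting for $n$ monotone operators that can run on a ring.

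*Randomized* methods reach $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$ oracle calls [13], [14]. They sample agents independently, which may require long routes. Random-walk token methods are analyzed in [15]–[17]. Our lower bounds do not apply to randomized methods.

Among *lower bounds*, the closest is the bound $\Omega(n\sqrt\kappa\ln(1/\epsilon))$ of Woodworth and Srebro [4] for deterministic gradient and proximal methods. Communication lower bounds that split a quadratic chain among agents appear in [18] and [19]. To our knowledge, the sharp constant for general $n$ and its attainment by a one-vector token have not appeared in the literature.

## III. Preliminaries

Write $\mathbf{prox}_{\tau f}(u)=\arg\min_y\{f(y)+\|y-u\|^2/(2\tau)\}$. We use two standard facts [20, Sec. 2.1].

First, if $f$ is $\mu$-strongly convex and $L$-smooth and $0<\tau\le2/(L+\mu)$, then $I-\tau\nabla f$ is $(1-\tau\mu)$-Lipschitz.

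Second, $h_j:=f_j-\frac\mu2\|\cdot\|^2$ is convex and $\ell_0$-smooth with $\ell_0:=L-\mu$. Hence, for all $q,q'$,

$$\frac{\|\nabla h_j(q')-\nabla h_j(q)\|^2}{2\ell_0}\le h_j(q')-h_j(q)-\langle\nabla h_j(q),q'-q\rangle\le\frac{\ell_0}2\|q'-q\|^2.\tag{4}$$

Each algorithm has an exponent $\gamma>0$, which determines

$$r=e^{-\gamma},\quad\eta=1-r^2,\quad\beta=1-r^{2n},\quad\lambda=\frac\beta{n\eta},\quad U=U(\gamma)=\frac{\sinh n\gamma}{n\sinh\gamma}.$$

Summing geometric series gives

$$U=\frac1n\sum_{k=0}^{n-1}r^{n-1-2k}=\frac1n\sum_{k=0}^{n-1}\cosh\big((n-1-2k)\gamma\big),\qquad\lambda=r^{n-1}U<1.\tag{5}$$

Thus $U$ increases from $1$ to $\infty$, and (3) has a unique solution. Moreover,

$$1+\frac{(n^2-1)\gamma^2}6\le U\le\exp\frac{(n^2-1)\gamma^2}6.\tag{6}$$

The left inequality follows from (5), since the mean of $(n-1-2k)^2$ is $(n^2-1)/3$. For the right one, the product formula for $\sinh$ gives

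$$U=\prod_{k\ge1}\frac{\pi^2k^2+n^2\gamma^2}{\pi^2k^2+\gamma^2}\le\prod_{k\ge1}\exp\frac{(n^2-1)\gamma^2}{\pi^2k^2}.$$

Because $\ln\frac{\kappa+1}{\kappa-1}\ge2/\kappa$, it follows that

$$\sqrt{\frac{12}{(n^2-1)\kappa}}\le\gamma^*\le\bar\gamma:=\sqrt{\frac{12}{(n^2-1)(\kappa-1)}}.\tag{7}$$

Each algorithm also has a parameter $\theta\ge0$, which determines

$$\ell=(1+\theta)\ell_0,\quad\alpha=\frac2{\ell+2\mu},\quad\delta=\frac\ell{\ell+2\mu},\quad z_j^*=x^*-\alpha\nabla f_j(x^*).$$

The mean of the $z_j^*$ is $x^*$. For $\theta=0$, we have $\alpha=2/(L+\mu)$ and $\delta=(\kappa-1)/(\kappa+1)$.

We place the origin at the starting point and measure the initial error by

$$R^2:=\|x^*\|^2+\frac4{n(L+\mu)^2}\sum_j\|\nabla f_j(x^*)\|^2.$$

Then $\frac1n\sum_j\|z_j^*\|^2\le R^2$, with equality when $\theta=0$.

## IV. Extrapolated Walk Proximal Gradient

In iteration $t=0,1,\dots$, the active agent is $j=i_t:=(t\bmod n)+1$. It forms a pair of vectors $(y,w)$ and moves toward it:

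$$x'=x+\eta(y-x),\qquad z_j'=z_j+\beta(w-z_j),\qquad z_k'=z_k\ \ (k\ne j).\tag{8}$$

In WPG the token is always the mean of the local vectors. Step (8) preserves this property exactly when

$$y-x=\lambda(w-z_j).\tag{9}$$

With $w=y-\alpha\nabla f_j(y)$, condition (9) becomes $(1-\lambda)y+\lambda\alpha\nabla f_j(y)=x-\lambda z_j$. This is the optimality condition of a proximal step.

**Algorithm 1 (proximal step, one-vector token).** Take $\theta=0$ and $\gamma=\gamma^*$. Initialize $x=z_1=\dots=z_n=0$. The active agent $j$ does the following.

1. Compute $y=\mathbf{prox}_{\frac{\lambda\alpha}{1-\lambda}f_j}\big(\frac{x-\lambda z_j}{1-\lambda}\big)$.
2. Set $z_j\leftarrow z_j+n\eta(y-x)$, then $x\leftarrow x+\eta(y-x)$, and send $x$.

### A. Variants That Use Only Gradients

The next two algorithms evaluate $b=\nabla h_j(q)$ at a point $q$, choose a vector $v$, and use the pair

$$y=v+b/\ell,\qquad w=\delta(v-b/\ell).\tag{10}$$

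Agent $j$ keeps a running average $a_j$ of its vectors $v$.

**Algorithm 2 (gradients, one-vector token).** Choose $\theta>0$ and put

$$\kappa_\theta=1+(1+\theta)(\kappa-1),\quad\gamma=\gamma^*(\kappa_\theta),\quad\nu=\beta\,\frac{1+r^{n-1}}{1-r^{n-1}},\quad\sigma=\frac{\nu-1}\ell.$$

Initialize $x=z_j=0$, $c_j=\nabla f_j(0)$, and $a_j=-c_j/\ell$. The active agent $j$ does the following.

1. Put $\hat q=(1-\beta)a_j+\beta(x-\lambda z_j)/(1-r^{n-1})$ and $q=\hat q-\sigma c_j$.
2. Compute $b=\nabla h_j(q)$ and $\zeta=\hat q-q-\sigma b$. If $\ell\|\zeta\|>\theta r^n\|c_j-b\|$, set $q\leftarrow q+\zeta/\nu$ and repeat this step.
3. Put $v=[x-\lambda z_j-(1+r^{n-1})b/\ell]/(1-r^{n-1})$ and $y=v+b/\ell$.
4. Set $a_j\leftarrow(1-\beta)a_j+\beta v$ and $c_j\leftarrow b+\ell\zeta/\theta$.
5. Set $z_j\leftarrow z_j+n\eta(y-x)$, then $x\leftarrow x+\eta(y-x)$, and send $x$.

The last algorithm does not enforce (9). A second token vector carries the resulting correction to the other agents.

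**Algorithm 3 (one gradient, two-vector token).** Take $\theta=0$ and

$$\gamma=\frac{\sqrt{12/\kappa}}{n+15},\qquad A=\lambda\delta(1+\beta)-(1-\beta),\qquad G=\delta^{-2}-U^2.$$

Initialize $x=u=\hat z_j=0$ and $a_j=-\nabla f_j(0)/\ell$. The active agent $j$ does the following.

1. Put $z=\hat z_j+\lambda r^{2-2n}u$, $\hat v=(x+z/\delta)/2$, and $\hat b=\ell(x-z/\delta)/2$.
2. Compute $q=(1-\beta)a_j+\beta\hat v+\hat b/\ell$ and $b=\nabla h_j(q)$.
3. Put $g=(\hat b-b)/(\beta\ell)$ and $d=\eta Ag/G$.
4. Set $a_j\leftarrow q-b/\ell$ and $\hat z_j\leftarrow z+\beta\delta(1+\beta)g-\lambda r^2u$.
5. Set $x\leftarrow x+\eta(1-\beta)g+d/\delta^2$ and $u\leftarrow r^2u+d$, and send both.

### B. Communication Strategy and Storage

On a Hamiltonian cycle, each iteration takes one hop. On any other connected network, number the agents in depth-first order along a spanning tree. The usual tour of that tree serves $n$ iterations with $2(n-1)$ hops. Each agent stores one, three, or two vectors in Algorithms 1, 2, and 3, respectively.

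### C. Comparison With Similar Works

1. *Lyapunov function:* Weights that depend on the position in the cycle come from [1] and [3]. We make them geometric and subtract a multiple of the token error.
2. *Local steps:* Proximal steps with stored local information appear in Point-SAGA [14]. Locally averaged evaluation points appear in [13].
3. *Gradient variants:* The use of $h_j$ and (4) follows the analysis of triple momentum [9], [21] and its finite-sum counterparts [22]. The test in Algorithm 2 is a relative-error criterion with an auxiliary vector, in the spirit of [23].

## V. Convergence Analysis

All results in this section use the following assumptions, which are those of [1] after relabeling the agents.

*Assumption 1:* The activation order is $i_t=(t\bmod n)+1$, with $n\ge2$.

*Assumption 2:* Each $f_j$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

Define the weights $\omega_j^t=(\eta/\beta)\,r^{2((t-j)\bmod n)}$. For $k\ne i_t$, we have $\omega_k^{t+1}=r^2\omega_k^t$. Also,

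$$\omega_{i_t}^{t+1}=\frac\eta\beta,\quad r^2\omega_{i_t}^t=\frac{\eta(1-\beta)}\beta,\quad\sum_j\omega_j^t=1,\quad\sum_j\frac1{\omega_j^t}=n^2U^2.\tag{11}$$

Our Lyapunov function is $\xi^t:=Q^t(x^t,z^t)$, where

$$Q^t(x,z):=\sum_j\omega_j^t\|z_j-z_j^*\|^2-\delta^2\|x-x^*\|^2.$$

When $x^t$ is the mean of the $z_j^t$, Cauchy–Schwarz and (11) give

$$\xi^t\ge(U^{-2}-\delta^2)\|x^t-x^*\|^2.\tag{12}$$

Since $\omega_j^0\le1/(n\lambda)$, the zero initialization gives

$$\xi^0\le R^2/\lambda-\delta^2\|x^*\|^2.\tag{13}$$

*Lemma 1 (Descent Identity):* Let $j=i_t$, and let $(x',z')$ be given by (8). Put $\Gamma=\|w-z_j^*\|^2-\delta^2\|y-x^*\|^2$. Then

$$Q^{t+1}(x',z')=r^2Q^t(x,z)+\eta\Gamma-\eta\big(r^{2n}\|w-z_j\|^2-r^2\delta^2\|y-x\|^2\big).\tag{14}$$

If $\delta U=1$ and (9) holds, the last term vanishes.

*Proof:* Expanding the two convex combinations gives

$$\|z_j'-z_j^*\|^2=(1-\beta)\|z_j-z_j^*\|^2+\beta\|w-z_j^*\|^2-\beta r^{2n}\|w-z_j\|^2,$$

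$$\|x'-x^*\|^2=r^2\|x-x^*\|^2+\eta\|y-x^*\|^2-\eta r^2\|y-x\|^2.$$

Multiply these by $\eta/\beta$ and $-\delta^2$, add the terms of the inactive agents, and use (11). This proves (14). If $\delta U=1$, then $\lambda\delta=r^{n-1}$ by (5), and (9) gives $r\delta\|y-x\|=r^n\|w-z_j\|$. ■

Algorithms 1 and 2 have $\delta U=1$, so (12) does not control their error. We recover it by comparing $\xi^t$ at different times.

*Lemma 2:* Suppose that $\delta U=1$ and $x^0=0$. Suppose also that, for every $t$, the token $x^t$ is the mean of the $z_j^t$, only $z_{i_t}$ changes in iteration $t$, and $\xi^t\le r^{2t}B^2$. Then

$$\|x^t-x^*\|\le r^t\left(\|x^*\|+\frac{3B}{\delta(1-r^{\lfloor n/2\rfloor})}\right).$$

*Proof:* Write $\tilde x^t=x^t-x^*$ and $\tilde z_j^t=z_j^t-z_j^*$. By (11) and $\delta U=1$,

$$\xi^t=\sum_j\omega_j^t\Big\|\tilde z_j^t-\frac{\delta^2\tilde x^t}{n\omega_j^t}\Big\|^2.\tag{15}$$

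Let $1\le k\le n/2$, and let $J$ be the set of agents inactive in iterations $t,\dots,t+k-1$. For $j\in J$, we have $\tilde z_j^{t+k}=\tilde z_j^t$ and $\omega_j^{t+k}=r^{2k}\omega_j^t$. Restrict (15) to $J$ at times $t$ and $t+k$. The triangle inequality in the norm with weights $\omega_j^{t+k}$ gives

$$\frac{\delta^2}n\|\tilde x^{t+k}-r^{2k}\tilde x^t\|\Big(\sum_{j\in J}\frac1{\omega_j^{t+k}}\Big)^{1/2}\le\sqrt{\xi^{t+k}}+r^k\sqrt{\xi^t}\le2r^{t+k}B.$$

At time $t+k$, the agents in $J$ have the $n-k\ge n/2$ smallest weights. The sum is therefore at least $n^2U^2/2$. Hence $E_t:=r^{-t}\|\tilde x^t\|$ satisfies

$$E_{t+k}\le r^kE_t+3B/\delta.$$

Taking $t=0$ proves the claim up to time $\lfloor n/2\rfloor$. Induction with $k=\lfloor n/2\rfloor$ proves it at all later times. ■

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\|x^t-x^*\|\le C(\kappa)\,e^{-\gamma^*t}R,\qquad C(\kappa):=1+\frac3{\delta\sqrt\lambda\,(1-r^{\lfloor n/2\rfloor})},$$

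for every $t\ge0$. If $\kappa\ge2$, then $C(\kappa)\le55\sqrt\kappa$.

*Proof:* The algorithm performs (8) and (9) with $w=y-\alpha\nabla f_j(y)$. The map $I-\alpha\nabla f_j$ is $\delta$-Lipschitz and sends $x^*$ to $z_j^*$, so $\Gamma\le0$. Lemma 1 and (13) give $\xi^t\le r^{2t}R^2/\lambda$, and Lemma 2 gives the error bound.

For $\kappa\ge2$, we have $\delta\ge1/3$, and (7) gives $n\gamma\le4$ and $\lfloor n/2\rfloor\gamma\ge1/\sqrt\kappa$. Using $\eta\le2\gamma$ and $1-e^{-s}\ge s/(1+s)$, we get $\lambda\ge1/(1+2n\gamma)\ge1/9$. Thus $C(\kappa)\le1+27(1+\sqrt\kappa)\le55\sqrt\kappa$. ■

In the gradient variants, $\Gamma$ can be positive. A potential stored at the agents absorbs it.

*Lemma 3:* Consider Algorithm 2 or 3, and let $\Gamma^t$ be the value of $\Gamma$ for the pair (10) in iteration $t$. For Algorithm 3, define $v=\hat v+g$ and $z_k^t=\hat z_k^t+u^t/(n\omega_k^t)$. If

$$\xi^{t+1}\le r^2\xi^t+\eta\Gamma^t\quad\text{for all }t,\tag{16}$$

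then $\xi^t\le2r^{2t}R^2/\lambda$ for all $t$.

*Proof:* Let $q_j$ be the latest evaluation point of agent $j$, initially $0$. Both algorithms maintain

$$a_j=P_j(q_j)+\frac\theta\ell c_j,\qquad P_j(q):=q-\frac{\nabla h_j(q)}{\ell_0},\tag{17}$$

where all terms containing $c_j$ are omitted when $\theta=0$. This holds initially, and it is immediate for Algorithm 3. For Algorithm 2, it follows from $a_j^+=\hat q-\nu b/\ell=q-b/\ell+\zeta$ and the update of $c_j$. Both algorithms also satisfy $a_j^+=(1-\beta)a_j+\beta v$.

Put $b_j^*=\nabla h_j(x^*)$ and $v_j^*=x^*-b_j^*/\ell=P_j(x^*)+\theta b_j^*/\ell$. Formula (10) maps $(v_j^*,b_j^*)$ to $(x^*,z_j^*)$, so

$$\Gamma^t=-\frac{4\delta^2}\ell\langle b-b_j^*,v-v_j^*\rangle.\tag{18}$$

Define

$$D_j(q)=h_j(q)-h_j(x^*)-\langle b_j^*,q-x^*\rangle-\frac{\|\nabla h_j(q)-b_j^*\|^2}{2\ell_0},\qquad S_j=D_j(q_j)+\frac\theta{2\ell}\|c_j-b_j^*\|^2.$$

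By (4), $S_j\ge0$. Since $\theta/\ell\le1/\ell_0$, (4) also gives $S_j^0\le\ell_0\|x^*\|^2/2$.

Let $q$ be the new evaluation point, so that $b=\nabla h_j(q)$. The left inequality in (4) is equivalent to

$$D_j(q)-D_j(q')\le\langle b-b_j^*,P_j(q)-P_j(q')\rangle.$$

Combining the cases $q'=q_j$ and $q'=x^*$ with weights $1-\beta$ and $\beta$ yields

$$D_j(q)-(1-\beta)D_j(q_j)\le\langle b-b_j^*,P_j(q)-(1-\beta)P_j(q_j)-\beta P_j(x^*)\rangle.\tag{19}$$

For Algorithm 2, we also use the identity

$$\begin{aligned}2\langle b-b_j^*,c_j^+-(1-\beta)c_j-\beta b_j^*\rangle={}&\|c_j^+-b_j^*\|^2-(1-\beta)\|c_j-b_j^*\|^2\\&+\beta\|b-b_j^*\|^2+r^{2n}\|c_j-b\|^2-\|c_j^+-b\|^2.\end{aligned}$$

Its second line is nonnegative by the stopping test. Multiply the identity by $\theta/(2\ell)$ and combine it with (19) and (17). For both algorithms, we obtain

$$S_j^+-(1-\beta)S_j\le\langle b-b_j^*,a_j^+-(1-\beta)a_j-\beta v_j^*\rangle=\beta\langle b-b_j^*,v-v_j^*\rangle.$$

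By (11), (16), and (18), the quantity $\Xi^t:=\xi^t+\frac{4\delta^2}\ell\sum_j\omega_j^tS_j^t$ therefore satisfies $\Xi^{t+1}\le r^2\Xi^t$. Finally, $\xi^t\le\Xi^t$, and (13) gives $\Xi^0\le R^2/\lambda+\delta^2\|x^*\|^2\le2R^2/\lambda$. ■

To count the gradients of Algorithm 2, put $\theta_0(\gamma):=(\nu-1)/r^n$. Substituting the definition of $\nu$ gives

$$1+\theta_0(\gamma)=\frac{(1-r^n)(2+r+r^n)}{r(1-r^{n-1})}.\tag{20}$$

Since $1-r^n\le2(1-r^{n-1})$ and $\beta\le4(1-r^{n-1})$, we have $0<\theta_0\le8/r$ and $1<\nu\le8$.

*Theorem 2:* Under Assumptions 1 and 2, for every $\theta>0$, Algorithm 2 satisfies

$$\|x^t-x^*\|\le\sqrt2\,C(\kappa_\theta)\,e^{-\gamma^*(\kappa_\theta)t}R.$$

Each iteration uses at most $2+8\ln(8+8\theta_0/\theta)$ gradients, and exactly one if $\theta\ge\theta_0$. If $\kappa\ge2$, then $\theta_0<60$.

*Proof:* Index the repetitions of step 2 by $k=0,1,\dots$. We have $\zeta_0=\sigma(c_j-b_0)$, so $\ell\|\zeta_0\|=\theta_0r^n\|c_j-b_0\|$. The step therefore stops at once if $\theta\ge\theta_0$.

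In general, step 2 is gradient descent with step size $1/\nu$ on $\frac12\|q-\hat q\|^2+\sigma h_j(q)$. This function is $1$-strongly convex and $\nu$-smooth. Successive displacements contract by $1-1/\nu$, so $\|\zeta_k\|\le e^{-k/\nu}\|\zeta_0\|$.

The $k$th evaluation point differs from the initial one by $\sigma(c_j-b_k)-\zeta_k$. Since $\sigma\ell_0\le\nu-1$,

$$\|\zeta_0\|\le\sigma\|c_j-b_k\|+\sigma\|b_k-b_0\|\le\nu\sigma\|c_j-b_k\|+\nu\|\zeta_k\|.$$

If the step does not stop at $k$, then $\zeta_k\ne0$ and $\sigma\|c_j-b_k\|\le(\theta_0/\theta)\|\zeta_k\|$. These inequalities force $e^{k/\nu}\le\nu(1+\theta_0/\theta)$, which proves the gradient count. For $\kappa\ge2$, (7) gives $\gamma\le2$, so $\theta_0\le8e^2<60$.

The parameters satisfy $\delta U=1$ and $\lambda\delta=r^{n-1}$. Step 3 therefore makes the pair (10) satisfy (9), and step 5 is (8). Lemma 1 gives (16). Lemmas 3 and 2 complete the proof. ■

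As $\theta\to0$, the exponent tends to $\gamma^*$. A larger $\theta$ gives the per-iteration cost of WPG.

*Corollary 1:* Under Assumptions 1 and 2, let $\gamma$ be a positive root of

$$(1+\theta_0(\gamma))(U(\gamma)-1)=\frac2{\kappa-1}.\tag{21}$$

Algorithm 2 with $\theta=\theta_0(\gamma)$ uses one gradient and sends one vector per iteration, and its exponent is $\gamma$. Moreover,

$$e^{-n\gamma}<1-\frac1{\sqrt\kappa},\qquad\text{and}\qquad\gamma\sim\sqrt{\frac3{n(n+1)\kappa}}\ \text{ as }\kappa\to\infty\text{ for fixed }n.$$

*Proof:* The left side of (21) is continuous and unbounded. As $\gamma\to0$, (6) and (20) show that it is asymptotic to $2n(n+1)\gamma^2/3$. Hence a root exists. Equation (21) says that $\gamma=\gamma^*(\kappa_\theta)$, so Theorem 2 applies. Since $\gamma\le\gamma^*(\kappa)\to0$, the asymptotic formula follows.

Put $\rho=r^n$. The inequality $\cosh(cs)-1\le c^2(\cosh s-1)$ for $|c|\le1$, applied in (5) with $s=(n-1)\gamma$, gives

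$$U-1\le\frac{n+1}{6(n-1)}\cdot\frac{(1-r^{n-1})^2}{r^{n-1}}.$$

Together with (20) and (21), this gives

$$\frac2{\kappa-1}\le\frac{(1-\rho)^2}\rho\left[\frac{n+1}{6(n-1)}\cdot\frac{1-r^{n-1}}{1-\rho}\,(2+r+\rho)\right].$$

For $n=2$, the bracket equals $(2+r+r^2)/(2+2r)<1$. For $n\ge3$, it is less than $(3+\rho)/3$. In both cases it is less than $2/(2-\rho)$. Rearranging gives $(1-\rho)^2>1/\kappa$. ■

*Theorem 3:* Under Assumptions 1 and 2 with $\kappa\ge48$, Algorithm 3 satisfies

$$\|x^t-x^*\|\le\frac{R}{\gamma\sqrt{2n}}\,e^{-\gamma t},\qquad\gamma=\frac{\sqrt{12/\kappa}}{n+15}.$$

*Proof:* We first estimate the parameters. We have $2n\gamma\le1$ and $(n+15)^2\gamma^2/3=4/\kappa\le1/12$. From $\delta\le e^{-2/\kappa}$ and (6),

$$\delta^2G=1-\delta^2U^2\ge1-e^{-10n\gamma^2}\ge9.5\,n\gamma^2,\tag{22}$$

where the last step uses $10n\gamma^2\le1/12$. In particular, $G>0$.

Next, $\beta\ge n\gamma\ge1/\kappa$. Since $1-\beta\le\lambda\le1$, we have $-(1-\delta)\le A\le2\beta$, and hence $|A|\le2\beta$. Also, $\eta\le2\gamma$ and $\beta/(1-\beta)=e^{2n\gamma}-1\le2(e-1)n\gamma$. Therefore

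$$\frac{\eta A^2}{3\beta(1-\beta)}\le\frac{16(e-1)}3\,n\gamma^2<9.5\,n\gamma^2\le\delta^2G.\tag{23}$$

Now define $z_k^t$ and $v$ as in Lemma 3. The vector $z$ in step 1 equals $z_j^t$, and the pair (10) satisfies

$$y-x^t=(1-\beta)g,\qquad w-z_j^t=\delta(1+\beta)g.$$

With $(x',z')$ as in (8), steps 4 and 5 read

$$x^{t+1}=x'+\frac d{\delta^2},\qquad z_k^{t+1}=z_k'+\frac d{n\omega_k^{t+1}}\quad\text{for every }k.$$

Suppose that $x^t$ is the mean of the $z_k^t$. Then the mean $\bar z'$ of the $z_k'$ satisfies $\bar z'-x'=\eta Ag=Gd$. By (11), the mean of the $z_k^{t+1}$ is $\bar z'+U^2d=x^{t+1}$, so this property holds at all times. Expanding the squares gives

$$\xi^{t+1}-Q^{t+1}(x',z')=2\langle d,\bar z'-x'\rangle-G\|d\|^2=\frac{\eta^2A^2}G\|g\|^2.$$

The quantity subtracted in (14) is

$$\eta\delta^2(1-\beta)\big[(1+\beta)^2-r^2(1-\beta)\big]\|g\|^2\ge3\eta\delta^2\beta(1-\beta)\|g\|^2.$$

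By (23), it is at least $\eta^2A^2\|g\|^2/G$. Thus (16) holds.

Since $\lambda\ge r^{n-1}>1/2$, Lemma 3 gives $\xi^t\le4r^{2t}R^2$. By (22) and $U^2\le e^{1/12}$, we have $U^{-2}-\delta^2\ge8n\gamma^2$. The claim follows from (12). ■

## VI. Energy Consumption Analysis

### A. Lower Bounds

A *deterministic method with $M$ queries per activation* works as follows. In each iteration it selects an agent $j$ and makes at most $M$ queries. A query $(y,\tau)$ returns $f_j(y)$, $\nabla f_j(y)$, and $\mathbf{prox}_{\tau f_j}(y)$. The agents, the queries, and the output may depend arbitrarily on all earlier answers. There is no restriction on token size, memory, or topology.

*Theorem 4:* Let $n\ge2$, $0<\mu<L$, $M,t\ge1$, and $p\ge(M+1)t+2$. For every such method there are quadratics satisfying Assumption 2, with $R>0$, for which the output after $t$ iterations obeys the corresponding bound below.

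(a) If the method follows Assumption 1, then
$$\|x^t-x^*\|\ge\frac{e^{-\gamma^*(t+n+1)}}{\sqrt{t+1}}\,R.$$

(b) For an arbitrary, possibly adaptive, order, with $\bar\gamma$ as in (7),
$$\|x^t-x^*\|\ge\frac{e^{-\bar\gamma(t+1)}}{2n\sqrt{t+1}}\,R.$$

*Proof:* Take $\theta=0$ and $N=t+1$, and number the iterations $1,\dots,t$. For each agent, cut $\{1,\dots,N\}$ immediately after every iteration in which that agent is selected. Call the resulting intervals its *blocks*, and call the block containing $1$ *initial*.

To each block $I$ we will assign a quadratic $\psi_I$ in the coordinates indexed by $I$. It will depend only on $I$, its Hessian will have eigenvalues in $[\mu,L]$, and it will be a homogeneous quadratic form unless $I$ is initial.

*Reduction.* We use the resisting-oracle technique [24], [4]. For orthonormal vectors $\mathbf e_1,\dots,\mathbf e_N$, let $f_j(x)$ be the sum of $\psi_I((\langle\mathbf e_s,x\rangle)_{s\in I})$ over the blocks of agent $j$, plus $\mu/2$ times the squared distance from $x$ to the span of these vectors.

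We choose the vectors during the run. At the start of iteration $s$, choose $\mathbf e_s$ orthogonal to all earlier queries and earlier basis vectors. Answer the queries of that iteration with the function built in the same way from $\mathbf e_1,\dots,\mathbf e_s$ and the selected agent's blocks in $\{1,\dots,s\}$. At the end, choose $\mathbf e_N$ orthogonal to all queries, all earlier basis vectors, and the output. The bound on $p$ permits these choices.

The queries of iteration $s$ are orthogonal to $W=\operatorname{span}(\mathbf e_{s+1},\dots,\mathbf e_N)$. For the selected agent, the provisional and final functions both separate over $W\oplus W^\perp$. They agree on $W^\perp$, and their parts on $W$ are positive definite quadratic forms. Hence all answers, including the proximal ones, are correct for the final functions.

Write $x^*=\sum_s\chi_s\mathbf e_s$. Since the output is orthogonal to $\mathbf e_N$,

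$$\|x^t-x^*\|\ge|\chi_N|.\tag{24}$$

*Proof of (a).* Let $r=e^{-\gamma^*}$. Extend each initial block to the left until it has length $n$, and freeze each added coordinate $s\le0$ at $x_s=r^{s+n}\le1$. Leave the other blocks unchanged. Let $\pi_j$ reverse each of the resulting blocks of agent $j$, and put

$$\psi_I(x)=\frac1{2\alpha}\sum_s\big(x_s^2-\delta x_sx_{\pi_j(s)}\big),$$

where the sum runs over the possibly extended block. A reversal matrix has eigenvalues $\pm1$. The Hessian eigenvalues therefore lie between $(1-\delta)/\alpha=\mu$ and $(1+\delta)/\alpha=L$.

With the frozen values for indices below $1$, the optimality conditions are

$$\chi_s=\frac\delta n\sum_j\chi_{\pi_j(s)},\qquad1\le s\le N.$$

The right side defines an order-preserving contraction of $[0,1]^N$ in the maximum norm.

If the last blocks were continued past $N$ to length $n$, the values $\pi_j(s)$ would be $s+n-1-2k$ for $k=0,\dots,n-1$. Ending the blocks at $N$ can only decrease these values. By (5),

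$$\frac\delta n\sum_jr^{\pi_j(s)+n}\ge\delta Ur^{s+n}=r^{s+n}.$$

Iterating the contraction from $(r^{s+n})_s$ gives $r^{s+n}\le\chi_s\le1$. The coordinates of $z_j^*$ are $\delta\chi_{\pi_j(s)}\in[0,1]$, so $R\le\sqrt N$. Now (24) proves (a).

*Proof of (b).* Put

$$\psi_I(x)=\frac\mu2\sum_{s\in I}x_s^2+\frac{\ell_0}2\sum_{s\in I}(x_s-m_I)^2,$$

where $m_I=1$ for an initial block and $m_I$ is the mean of $(x_s)_{s\in I}$ otherwise. The Hessian eigenvalues lie in $[\mu,L]$.

Let $m_j^s$ be the value of $m_I$ at the solution, for the block of agent $j$ that contains $s$. With $\varrho=1-1/\kappa$, the optimality conditions are

$$\chi_s=\frac\varrho n\sum_jm_j^s.\tag{25}$$

This is again a fixed-point equation for a contraction of $[0,1]^N$. We have $\chi_1=\varrho>0$. Since $n\ge2$, some agent has $s$ and $s+1$ in the same block. Induction therefore gives $\chi_s>0$ and $0<m_j^s\le1$ for all $s$ and $j$.

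Every block satisfies $\sum_{s\in I}\chi_s/m_I\le|I|$. Sum this over all blocks of all agents and substitute (25):

$$\frac1N\sum_{s=1}^N\sum_{j,k}\frac{m_k^s}{m_j^s}\le\frac{n^2}\varrho.$$

Let $0\le\phi_1^s\le\dots\le\phi_n^s$ be the numbers $-\ln m_j^s$ in increasing order. The inner sum equals $\sum_{j,k}\cosh(\phi_j^s-\phi_k^s)$. Since $\cosh a\ge1+a^2/2$,

$$\frac1N\sum_{s=1}^N\sum_{j,k}(\phi_j^s-\phi_k^s)^2\le\frac{2n^2}{\kappa-1}.\tag{26}$$

Only one agent changes block between $s$ and $s+1$, so $\phi_k^{s+1}\le\phi_{k+1}^s$ for $k<n$. Since $\phi_k^1=0$,

$$\sum_{s=1}^N(\phi_{k+1}^s-\phi_k^s)\ge\sum_{s=1}^{N-1}(\phi_k^{s+1}-\phi_k^s)=\phi_k^N\ge\phi_1^N.$$

For $j>k$, the average of $\phi_j^s-\phi_k^s$ over $s$ is thus at least $(j-k)\phi_1^N/N$. Apply Jensen's inequality in (26) and use $\sum_{j,k}(j-k)^2=n^2(n^2-1)/6$. This gives $\phi_1^N\le N\bar\gamma$, and (25) yields $\chi_N\ge(\varrho/n)e^{-N\bar\gamma}$.

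The coordinates of $z_j^*$ are $\delta(2m_j^s-\chi_s)$, of magnitude at most $2\delta\le2\varrho$. Hence $R\le2\varrho\sqrt N$, and (24) proves (b). ■

Theorems 1 and 4(a) show that $e^{-\gamma^*}$ is exactly the best dimension-free rate of these deterministic methods in cyclic order. By Theorem 4(b) and (7), any other deterministic order improves the exponent by a factor of at most $\sqrt{\kappa/(\kappa-1)}$.

### B. Energy Comparisons

Table I counts the operations that guarantee $\|x^t-x^*\|\le\epsilon R$ on a Hamiltonian cycle. Each entry is the coefficient of $\ln(1/\epsilon)$ as $\epsilon\to0$, to leading order for large $\kappa$. We write $K=\sqrt{(n^2-1)\kappa/12}$.

**TABLE I. Computation and communication on a Hamiltonian cycle**

| Method | Local oracle calls | Vectors sent |
|---|---|---|
| WPG, as analyzed in [1] | $2n\kappa^2$ gradients | $2n\kappa^2$ |
| Same recursion, [2], [3] | $O(n\kappa)$ gradients | $O(n\kappa)$ |
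| Triple momentum [9] | $n\sqrt\kappa$ gradients | $2(n-1)\sqrt\kappa$ |
| Algorithm 1 | $K$ proximal steps | $K$ |
| Algorithm 2, $\theta\le1$ | $O(K\ln(2/\theta))$ gradients | $\sqrt{1+\theta}\,K$ |
| Algorithm 2, Corollary 1 | $\sqrt{n(n+1)\kappa/3}$ gradients | $\sqrt{n(n+1)\kappa/3}$ |
| Algorithm 3 | $(n+15)\sqrt{\kappa/12}$ gradients | $2(n+15)\sqrt{\kappa/12}$ |
| Deterministic lower bound, high dimension | $K$ | $K$ |

For triple momentum, the token carries the evaluation point and a partial sum over $n-1$ hops per step. The lower bound on oracle calls is Theorem 4(b) with $M=1$. The lower bound on transmissions applies to single-token methods in which every hop costs at least one vector. On a non-Hamiltonian network, the tour of Section IV-B at most doubles the transmissions of our algorithms.

## VII. Discussion

### A. Two Agents

For $n=2$, we have $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $1-\lambda=\eta/2$. The proximal step size in Algorithm 1 is then $1/\sqrt{\mu L}$, and consecutive proximal arguments sum to $2y$. This is the Peaceman–Rachford method. Algorithm 1 extends it to any number of agents while keeping the optimal deterministic cyclic rate.

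### B. Limitations

The exact exponent $\gamma^*$ is attained here with a proximal step, which can cost more than a gradient. With both one gradient and one vector per iteration, Corollary 1 is a factor $2\sqrt{n/(n-1)}$ from the lower bound for large $\kappa$. We do not know whether this factor can be removed. The lower bounds need a dimension that grows with the number of iterations. All comparisons concern worst-case guarantees, and no experiments are reported.

## VIII. Conclusion

For smooth, strongly convex local functions, an extrapolated proximal step gives WPG the best dimension-free rate available to a deterministic gradient or proximal method in cyclic order, without enlarging its token or storage. That rate is given by (3). For large $\kappa$, neither a larger token nor a deterministic adaptive order improves its leading constant. Variants that use only gradients approach this constant in communication or, for large $n$, in computation.
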